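# A Multilevel Sampling Approach to Sparse Recovery and $l_1$ Penalized Least Squares under Restricted Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of a multilevel shrinkage method is measured in work units, one unit being a product with the $n\times m$ dictionary. We give randomized multilevel methods that can finish in a vanishing fraction of one unit. The dictionary is given explicitly, has columns of norm at most one, and is not preprocessed. If its restricted eigenvalues of order $cs/\alpha$ are at least $\alpha$, for an absolute constant $c$, then every $s$-sparse vector is recovered exactly from noiseless data in an expected $O(ms/\alpha+ns^2/\alpha^2)$ real arithmetic operations, whatever its dynamic range. For the penalized problem, suppose that the restricted eigenvalues of order a large multiple of $s$ lie between positive constants, and that at most $s$ atoms have correlation above $\mu/2$ with the optimal residual $\mathbf r^*$. Then, with probability 0.9, an iterated shrinkage method finds $O(s)$ atoms containing the support of the minimizer after reading $O(m(s+N\log 2s)+ns)$ entries, where $N=\|\mathbf r^*\|^2/\mu^2$. For constant eigenvalue bounds, the terms proportional to $m$ are optimal when $n\gtrsim s^2\log m$ in the first case, and when $N\gtrsim s\gtrsim1$ and $n\gtrsim sN\log m$ in the second.**

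## I. Introduction

A basic task in signal processing is to express a signal $\mathbf y\in\mathbb R^n$ through a few columns, or *atoms*, of a dictionary $A\in\mathbb R^{n\times m}$. In *sparse recovery* one observes

$$\mathbf y=A\mathbf x+\mathbf e,\qquad \|\mathbf x\|_0\le s, \tag{1}$$

and seeks $\mathbf x$ up to an error proportional to the noise $\mathbf e$. A standard convex formulation [2], [3] is

$$\min_{\mathbf x\in\mathbb R^m}F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf y\|^2+\mu\|\mathbf x\|_1. \tag{2}$$

Treister and Yavneh [1] brought multigrid ideas to (2). Their V-cycle repeatedly halves an explicit dictionary. It keeps the current support and the atoms of largest *likelihood* $|\mathbf a_i^T\mathbf r|$, where $\mathbf r$ is the residual. They identify the search for the support as the main expense, and report costs of tens to hundreds of work units of $mn$ multiplications. Their analysis concerns convergence and gives no bound on the work. We ask how much work this search really requires when the entries of $A$ are accessible.

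The standard guarantees use many full products even under the restricted isometry property (RIP). CoSaMP [5] and iterative hard thresholding [6] use a constant number for each halving of the error. Orthogonal matching pursuit (OMP) recovers $\mathbf x$ exactly after $O(s)$ of them [8]. For (2), the bound for proximal-gradient homotopy [7] grows logarithmically with $\|A^T\mathbf y\|_\infty/\mu$ and with the accuracy.

Other approaches have related limitations. The nearly linear-time method of [9] and row-sampling methods such as [10] also pay for each halving of the error. Working-set methods [11], [12] use full products to choose their sets. Decoders that are sublinear in $m$, such as [13], need specially designed matrices. Methods for arbitrary matrices [14]–[17] depend polynomially on the accuracy.

This paper coarsens the rows and the columns of $A$ in opposite directions. All atoms are examined on a few sampled rows, and the survivors on more and more rows. For noiseless recovery with constant restricted eigenvalue bounds, the resulting operation counts are as follows.

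| Method | Result | Operations |
|---|---|---|
| CoSaMP, hard thresholding [5], [6] | relative error $\varepsilon$ | $O(mn\log(1/\varepsilon))$ |
| OMP [8] | exact | $O(mns)$ |
| Theorem 1 (probability 0.9) | relative error $\varepsilon$ | $O(ms+ns\log(s/\varepsilon))$ |
| Theorem 2 (expected cost) | exact | $O(ms+ns^2)$ |
| Theorem 3 ($n\gtrsim s^2\log m$, $m\gtrsim s$) | lower bound | $\Omega(ms)$ |

The term $ns^2$ is the cost of one classical least-squares solve on a known support. The RIP forces $n\gtrsim s\log(m/s)$ [25, Ch. 10], so the term $ms$ is $O(1/\log(m/s))$ work units. Theorem 2 needs only a *lower* eigenvalue bound. To our knowledge, it gives the first exact decoder for arbitrary RIP matrices that uses $o(mn)$ operations when $s^2=o(m)$. Theorems 1 and 4 give the corresponding upper and lower bounds for (2), under the conditions in the abstract.

Several ingredients are borrowed. The row-sampling estimator is that of Clarkson, Hazan and Woodruff [14]. Elimination with growing sample sizes comes from bandit algorithms and sequential testing [18], [19]. Sampled selection of atoms in matching pursuit appears in [20]–[22], and decreasing thresholds are familiar from continuation [7]. Charging the work to coefficients by magnitude is in the spirit of [8].

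Applied directly, these tools cost logarithmic factors in $m$ and in the dynamic range. We remove both factors by charging all the scales together $O(m)$ operations per coefficient. A W-cycle over the thresholds then removes the need for an upper eigenvalue bound.

## II. Restricted Eigenvalues, Shrinkage and Row Sampling

Throughout, $\|\cdot\|$ is the Euclidean norm, $s\ge1$, and $\|\mathbf a_i\|\le1$ for all $i$. A real arithmetic operation, a comparison, a uniform random draw and an access to an entry of $A$ each cost $O(1)$.

For $0<\alpha\le1\le\beta$ we use the conditions

$$\mathrm L(k,\alpha):\ \ \|A\mathbf z\|^2\ge\alpha\|\mathbf z\|^2,\qquad\quad \mathrm U(k,\beta):\ \ \|A\mathbf z\|^2\le\beta\|\mathbf z\|^2,$$

each required for all $\mathbf z$ with $\|\mathbf z\|_0\le k$. We write $\kappa=\beta/\alpha$, which need not be close to one.

The shrinkage function is $\mathcal S_q(t)=\operatorname{sign}(t)\max(0,|t|-q)$. If $\mathbf x^*$ minimizes (2) and $\mathbf r^*=\mathbf y-A\mathbf x^*$, then $A^T\mathbf r^*$ is a subgradient of $\mu\|\cdot\|_1$ at $\mathbf x^*$. Hence $|\mathbf a_i^T\mathbf r^*|=\mu$ on $\operatorname{supp}(\mathbf x^*)$, and every $\mathbf x$ with residual $\mathbf r$ satisfies

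$$F(\mathbf x)-F(\mathbf x^*)\ge\tfrac12\|\mathbf r-\mathbf r^*\|^2. \tag{3}$$

To estimate $\mathbf a_i^T\mathbf r$ for $\mathbf r\neq0$, draw a row $j$ with probability $r_j^2/\|\mathbf r\|^2$ and form the *sample* $\xi=A_{ji}\|\mathbf r\|^2/r_j$, as in [14]. Then

$$\mathbb E\,\xi=\mathbf a_i^T\mathbf r,\qquad \mathbb E\,\xi^2\le\|\mathbf a_i\|^2\|\mathbf r\|^2\le\|\mathbf r\|^2. \tag{4}$$

After $O(n)$ operations on $\mathbf r$, the alias method [23] produces each sample in $O(1)$ operations.

## III. A Multilevel Sampling Approach

As in [1], the low-level problem is the restriction to a set $\mathcal C$ of atoms, with sub-dictionary $A_{\mathcal C}$. Here $\mathcal C$ only grows, and its columns are stored. We first describe how an atom is admitted, and then give two cycles that use this rule.

### A. Choosing the low-level variables

**Algorithm 1: Test$(i,\mathbf r,v_0,v_1)$**, for $0<v_0<v_1$.

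Put $w_\ell=v_0+(3/4)^\ell(v_1-v_0)$ and $n_\ell=4^\ell\lceil512\|\mathbf r\|^2/(v_1-v_0)^2\rceil$. For $\ell=0,1,\dots$:

1. If $n_\ell\ge n$, compute $\mathbf a_i^T\mathbf r$ exactly. Accept if $|\mathbf a_i^T\mathbf r|>v_0$, reject otherwise, and stop.
2. Average $n_\ell$ fresh samples. If the absolute value of the average is below $(w_\ell+w_{\ell+1})/2$, reject and stop.

Applied to all atoms, the test produces nested sub-dictionaries. Each level keeps on average at most one eighth of the unlikely atoms and uses four times as many samples. The work spent on these atoms therefore halves from level to level, as in a V-cycle. The thresholds decrease so that an atom can be borderline on only one level.

*Proposition 1: (Selection Guarantee.)* Let $c=\mathbf a_i^T\mathbf r$. The test never accepts if $|c|\le v_0$, and it accepts with probability at least $3/4$ if $|c|\ge v_1$. For every $c$, its expected cost is

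$$O\big(1+\|\mathbf r\|^2/(v_1-v_0)^2\big)+O(n)\Pr(\text{accept}). \tag{5}$$

*Proof:* Say that level $\ell$ *errs* if its average differs from $c$ by at least $(w_\ell-w_{\ell+1})/2=(3/4)^\ell(v_1-v_0)/8$. By (4) and Chebyshev's inequality, this has probability at most $\frac18(4/9)^\ell$. These probabilities sum to less than $1/4$. If $|c|\ge w_\ell$, level $\ell$ rejects only if it errs. Since $w_0=v_1$, and acceptance occurs only in Step 1, the first two claims follow.

Let $\ell^*$ be the least $\ell$ with $|c|\ge w_{\ell+1}$, or $\infty$ if there is none. A level $\ell<\ell^*$ is passed only if it errs. Thus a level $\ell\le\ell^*$ is reached with probability at most $8^{-\ell}$, and these levels cost $O(\sum_\ell8^{-\ell}n_\ell)=O(n_0)$ in expectation.

On all later levels $|c|\ge w_\ell>v_0$. An atom that reaches level $\ell^*+1$ is therefore accepted with conditional probability at least $3/4$. The whole test never costs more than $O(n)$, so the later levels contribute $O(n)\Pr(\text{accept})$. ∎

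### B. Definition of the shrinkage cycle

The first method applies continuation to the admission threshold only. The relaxation, a shrinkage step as in [4], always uses the target parameter $\mu\ge0$. We assume $\|\mathbf y\|>\mu$, since otherwise $\mathbf 0$ minimizes (2). Put

$$\lambda=\frac{\alpha}{2\beta},\qquad \omega=1-\frac\lambda8,\qquad \tau_t=\max(\mu,\ \omega^t\|\mathbf y\|).$$

**Algorithm 2: Sampled shrinkage cycles.**

Start from $\mathbf x=\mathbf 0$ and $\mathcal C=\emptyset$. For $t=0,1,\dots,T-1$:

1. Compute $\mathbf r=\mathbf y-A_{\mathcal C}\mathbf x_{\mathcal C}$.
2. If $\|\mathbf r\|>\frac34\tau_t$, add to $\mathcal C$ every $i\notin\mathcal C$ accepted by Test$(i,\mathbf r,\frac34\tau_t,\frac78\tau_t)$.
3. Relax: $\mathbf x_{\mathcal C}\leftarrow\mathcal S_{\mu/\beta}(\mathbf x_{\mathcal C}+A_{\mathcal C}^T\mathbf r/\beta)$.

### C. Theoretical properties of the shrinkage cycle

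We assume that there are a minimizer $\mathbf x^*$ and a set $S$ with

$$\operatorname{supp}(\mathbf x^*)\subseteq S,\qquad |S|\le s,\qquad |\mathbf a_i^T\mathbf r^*|\le\mu/2\ \text{ for } i\notin S. \tag{6}$$

The nonzero coefficients may be arbitrarily small, and inactive atoms of $S$ may be arbitrarily close to becoming active. Corollary 1 verifies (6) for the usual signal model.

*Theorem 1: (Work Bound for the Penalized Problem.)* Assume (6), $\mathrm L(k,\alpha)$ and $\mathrm U(k,\beta)$, with $k=\lceil5\cdot10^5\kappa^2s\rceil$. Each of the following holds with probability at least $0.9$. The implied constants depend only on $\alpha$ and $\beta$.

(i) Fix $\tau>0$ with $\mu\le\tau<\|\mathbf y\|$, and let $T$ be the first index with $\tau_T\le\tau$. Then the output has $|\mathcal C\cup S|\le k$ and $F(\mathbf x)-F(\mathbf x^*)=O(s\tau^2)$. The number of operations is

$$O\big(m(s+\|\mathbf r^*\|^2/\tau^2)+ns\log(2\|\mathbf y\|/\tau)\big).$$

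(ii) Let $\mu>0$ and $N=\|\mathbf r^*\|^2/\mu^2$. After $T=O(\log(2s\|\mathbf y\|/\mu))$ cycles, $\mathcal C\supseteq\operatorname{supp}(\mathbf x^*)$ and $|\mathcal C|\le k$. The number of entries read is

$$O\big(m(s+N\log2s)+ns\big),$$

and the number of operations is at most this bound plus $O(nsT)$.

In case (ii), the low-level problem has $\mathbf x^*$ as its unique minimizer, and its Gram matrix has condition number at most $\kappa$. Further relaxations converge linearly, cost $O(ns)$ each, and read no new entries.

For the proof, let $\mathbf x^t$ and $\mathcal C_t$ be the state before cycle $t$. Put $G_t=F(\mathbf x^t)-F(\mathbf x^*)$ and $X_t=G_t/\tau_t^2$. Define

$$h_t=\frac1{\tau_t}\sum_{i:\ |x_i^*|\le4\tau_t/\alpha}|x_i^*|\quad\text{if }\tau_t>\mu,\qquad h_t=0\quad\text{if }\tau_t=\mu.$$

The contributions of one coefficient form a geometric progression whose largest term is at most $4/\alpha$. Therefore

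$$h_t\le\frac{4s}\alpha,\qquad \sum_th_t\le\frac{4s}{\alpha(1-\omega)}=\frac{32s}{\alpha\lambda}. \tag{7}$$

The second bound does not depend on the number of cycles. This is what removes the dynamic range from the leading term.

Call cycle $t$ *regular* if $s+32\beta\sum_{j\le t}X_j\le k$. Regularity is determined before the cycle starts, and it implies regularity of all earlier cycles.

*Lemma 1: (Contraction.)* If cycle $t$ is regular, then $|\mathcal C_{t+1}\cup S|\le k$ and $G_{t+1}\le G_t$. Moreover, conditionally on the past,

$$\mathbb E\,X_{t+1}\le(1-\lambda/2)X_t+\lambda h_t. \tag{8}$$

*Proof:* Write $\mathbf x=\mathbf x^t$, $\tau=\tau_t$ and $c_i=\mathbf a_i^T\mathbf r$. By (6), an atom admitted outside $S$ has $|\mathbf a_i^T(\mathbf r-\mathbf r^*)|>\tau/4$. For any set $Q$ of at most $k$ such atoms, $\mathrm U(k,\beta)$ and (3) give

$$|Q|\tau^2/16\le\|A_Q^T(\mathbf r-\mathbf r^*)\|^2\le2\beta G_t.$$

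Since $32\beta X_t<k$, at most $32\beta X_t$ atoms are admitted outside $S$. Summing over the cycles gives $|\mathcal C_{t+1}\cup S|\le k$.

Define

$$q_i(d)=-c_id+\tfrac\beta2d^2+\mu(|x_i+d|-|x_i|),\qquad \Delta_i=-\min_dq_i(d)\ge0.$$

Step 3 minimizes $q_i$ for each $i\in\mathcal C_{t+1}$. By $\mathrm U(k,\beta)$,

$$G_{t+1}\le G_t-\sum_{i\in\mathcal C_{t+1}}\Delta_i. \tag{9}$$

Let $\mathbf z=\mathbf x^*-\mathbf x$, which is supported on $\mathcal C_t\cup S$. Expanding $F(\mathbf x+\mathbf z)$ gives

$$-\mathbf r^TA\mathbf z+\mu(\|\mathbf x^*\|_1-\|\mathbf x\|_1)=-G_t-\tfrac12\|A\mathbf z\|^2.$$

Convexity of the $l_1$ norm, $\mathrm L(k,\alpha)$ and $\lambda\beta=\alpha/2$ then yield

$$-\sum_iq_i(\lambda z_i)\ge\lambda G_t+\tfrac\lambda2\|A\mathbf z\|^2-\tfrac{\lambda^2\beta}2\|\mathbf z\|^2\ge\lambda\big(G_t+\tfrac\alpha4\|\mathbf z\|^2\big). \tag{10}$$

Let $M=\{i\in S\setminus\mathcal C_t:|c_i|<\frac78\tau\}$. For $i\in M$ we have $z_i=x_i^*$ and $-q_i(\lambda z_i)\le\lambda(|c_i|-\mu)|x_i^*|$. This is at most $\lambda\tau|x_i^*|$, and it is nonpositive if $\tau=\mu$. When $|x_i^*|>4\tau/\alpha$, it is absorbed by the term $\lambda\alpha z_i^2/4$ in (10). Hence

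$$\sum_{i\in(\mathcal C_t\cup S)\setminus M}\Delta_i\ge\lambda(G_t-\tau^2h_t).$$

Every atom in this sum lies in $\mathcal C_{t+1}$ with probability at least $3/4$. This follows from Proposition 1, because $|c_i|\ge\frac78\tau$ also ensures that Step 2 is carried out. By (9),

$$\mathbb E\,G_{t+1}\le(1-\tfrac34\lambda)G_t+\tfrac34\lambda\tau^2h_t.$$

Dividing by $\tau_{t+1}^2\ge(1-\lambda/4)\tau^2$ gives (8). ∎

*Proof of Theorem 1:* Let $R_t$ indicate that cycle $t$ is regular, with $R_{-1}=1$, and put $b_t=\mathbb E[X_tR_{t-1}]$. Then $b_0\le1/2$, and (8) gives $b_{t+1}\le(1-\lambda/2)b_t+\lambda h_t$. By (7),

$$b_t\le\frac{8s}\alpha,\qquad \sum_tb_t\le\frac{65s}{\alpha\lambda}. \tag{11}$$

With probability at least $0.99$, we therefore have $\sum_tX_tR_{t-1}\le6500s/(\alpha\lambda)$. On this event there is no first irregular cycle, because $s+32\beta\cdot6500s/(\alpha\lambda)\le k$.

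We next bound the cost of the regular cycles. By (3), $\|\mathbf r\|^2/\tau_t^2\le2\|\mathbf r^*\|^2/\tau_t^2+4X_t$. Step 2 runs only if $\|\mathbf r\|>\frac34\tau_t$, so the constant term in (5) is absorbed. At most $k$ atoms are accepted in regular cycles. The expected total cost of their tests is thus

$$O\Big(m\sum_{t<T}\frac{\|\mathbf r^*\|^2}{\tau_t^2}+m\sum_tb_t+nk\Big). \tag{12}$$

By Markov's inequality, the actual cost is within a factor 100 of its expectation with probability at least $0.99$. Only the tests read $A$. All other work is $O(m+nkT)$.

For (i), the first sum in (12) is geometric and is $O(\|\mathbf r^*\|^2/\tau^2)$. By (11), $X_TR_{T-1}\le800s/\alpha$ with probability at least $0.99$. This proves (i).

For (ii), let $t_0$ be the first index with $\tau_t=\mu$, and put

$$t_1=t_0+\lceil(2/\lambda)\ln(102400\,s/\alpha)\rceil,\qquad T=t_1+\lceil\log_4(100s)\rceil.$$

The first sum in (12) is now $O(N\log2s)$. Since $h_t=0$ for $t\ge t_0$, we have $b_{t_1}\le1/12800$. Thus $X_{t_1}R_{t_1-1}\le1/128$ with probability at least $0.99$.

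In that case, (3) and the monotonicity of $G_t$ give $\|\mathbf r-\mathbf r^*\|\le\mu/8$ in every regular cycle $t\ge t_1$. Each atom of $\operatorname{supp}(\mathbf x^*)$ then has likelihood at least $\frac78\mu$. If it is still missing, each such cycle admits it with probability at least $3/4$. The probability that some support atom is missed in $T-t_1$ such cycles is at most $s4^{-(T-t_1)}\le0.01$. A union bound over the four failure events completes the proof. ∎

*Remark 1:* If $\mathbf y=A\mathbf x^*$ with $\mathbf x^*$ $s$-sparse, then (6) holds with $\mu=0$ and $\mathbf r^*=\mathbf 0$. Part (i), (3) and $\mathrm L(k,\alpha)$ give relative error $\varepsilon\le1/2$ in $O(ms+ns\log(s/\varepsilon))$ operations.

*Corollary 1: (Sparse Signal with Noise.)* Let $\mathbf y=A\mathbf x_0+\mathbf e$, with $\|\mathbf x_0\|_0\le s_0$, $s_0\ge1$, $\mu>0$ and $\|A^T\mathbf e\|_\infty\le\mu/4$. Assume the eigenvalue bounds of Theorem 1 for $s=\lceil400\kappa s_0\rceil$. Then (6) holds, and $N\le2\|\mathbf e\|^2/\mu^2+50s_0/\alpha$.

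*Proof:* The argument is standard [24]. Let $\mathbf z=\mathbf x^*-\mathbf x_0$ and $I=\operatorname{supp}(\mathbf x_0)$. From $F(\mathbf x^*)\le F(\mathbf x_0)$,

$$\tfrac12\|A\mathbf z\|^2\le\tfrac54\mu\|\mathbf z_I\|_1-\tfrac34\mu\|\mathbf z_{I^c}\|_1.$$

In particular $\|\mathbf z_{I^c}\|_1\le\frac53\sqrt{s_0}\|\mathbf z_I\|$. Split $I^c$ into blocks of size $b=\lceil12\kappa s_0\rceil$ in order of decreasing $|z_i|$, and join the first block to $I$. The norms of the other blocks sum to at most $\|\mathbf z_{I^c}\|_1/\sqrt b$, so

$$\|A\mathbf z\|\ge\sqrt\alpha\|\mathbf z_I\|-\sqrt{\beta/b}\,\|\mathbf z_{I^c}\|_1\ge\tfrac12\sqrt\alpha\|\mathbf z_I\|.$$

The two displays give $\|A\mathbf z\|^2\le25\mu^2s_0/\alpha$. Since $\mathbf r^*=\mathbf e-A\mathbf z$, the bound on $N$ follows. An atom with $|\mathbf a_i^T\mathbf r^*|>\mu/2$ has $|\mathbf a_i^TA\mathbf z|>\mu/4$. As in Lemma 1, there are at most $16\beta\|A\mathbf z\|^2/\mu^2\le s$ such atoms. ∎

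For example, take $\mathbf e\sim\mathcal N(0,\sigma^2I)$ and $\mu=8\sigma\sqrt{\ln m}$. With high probability the noise condition holds and $N=O(s+n/\log m)$. If $n\ge s\log m$, the exact reduction in Theorem 1(ii) then costs

$$O\Big(\frac{\log2s}{\log m}+\frac sm\log\frac{2s\|\mathbf y\|}\mu\Big)\ \text{ work units.}$$

### D. A W-cycle with an exact lowest-level solve

Without an upper eigenvalue bound, all the atoms may be likely at once, and admitting one of them may change every likelihood substantially. For problem (1) we handle this by solving the low-level least-squares problem after each admission. We also test large likelihoods more often than small ones.

**Algorithm 3: Sampled W-cycles with budget $K$.**

Start from $\mathcal C=\emptyset$, $\mathbf r=\mathbf y$, $\tau=\|\mathbf y\|$, and a counter equal to zero. While $\mathbf r\neq\mathbf 0$:

1. Put $\rho=\|\mathbf r\|$ and add $\rho^2/\tau^2$ to the counter. Leave the loop if the counter exceeds $K$.
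2. Repeat the following $\lceil m\rho/\tau\rceil$ times. Draw $i$ uniformly from $\{1,\dots,m\}$ and $v$ uniformly from $[\tau,\tau+\rho]$. If $\mathbf r\ne\mathbf 0$ and Test$(i,\mathbf r,v/2,v)$ accepts, add $i$ to $\mathcal C$ and replace $\mathbf r$ by the least-squares residual of $\mathbf y$ on $A_{\mathcal C}$.
3. Set $\tau\leftarrow\min(\tau/2,\|\mathbf r\|)$.

Return the least-squares solution $\hat{\mathbf x}$ on $\mathcal C$.

We call one execution of Step 2 a *cycle*. In a cycle, each atom is tested about $2^j$ times with a threshold near $2^j\tau$, as in a W-cycle. The sample size of such a test is proportional to $4^{-j}$, so the total cost is again a geometric sum. Note that $\tau\le\rho$ in every cycle.

### E. Theoretical properties of the W-cycle

The next statement needs no eigenvalue bounds.

*Proposition 2: (Smoothing Property.)* Let $\mathbf y=A\mathbf x+\mathbf e$ be any decomposition. Let $\mathbf u$ be the part of $\mathbf x$ outside $\mathcal C$ at the start of a cycle. The cycle admits at most $4\rho^2/\tau^2$ atoms, and its tests have expected cost $O((m+n)\rho^2/\tau^2)$. Its final residual $\mathbf r'$ satisfies

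$$\mathbb E\|\mathbf r'\|^2\le\|\mathbf e\|^2+5\tau\|\mathbf u\|_1. \tag{13}$$

*Proof:* An admitted atom has likelihood above $\tau/2$, so it lowers $\|\mathbf r\|^2$ by more than $\tau^2/4$. This bounds the number of admissions. Since $\mathbb E[\rho^2/v^2]\le\rho/\tau$, the cost bound follows from (5).

Let $T=\lceil m\rho/\tau\rceil$, and let $\mathbf r_t$ be the residual before repetition $t$. It is orthogonal to the current atoms of $\mathcal C$, so $\|\mathbf r_t\|^2=\mathbf r_t^T\mathbf y=\mathbf r_t^TA\mathbf u+\mathbf r_t^T\mathbf e$. Using $2\mathbf r_t^T\mathbf e\le\|\mathbf r_t\|^2+\|\mathbf e\|^2$, we obtain

$$\|\mathbf r_t\|^2\le\|\mathbf e\|^2+2\sum_i|u_i|\,|\mathbf a_i^T\mathbf r_t|. \tag{14}$$

Fix an atom $i$, and let $p_t$ be the conditional probability that repetition $t$ admits it. Since $|\mathbf a_i^T\mathbf r_t|\le\rho$, Proposition 1 gives

$$p_t\ge\frac3{4m}\cdot\frac{\max(0,|\mathbf a_i^T\mathbf r_t|-\tau)}\rho.$$

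An atom of $\mathcal C$ has likelihood zero and is never accepted again. Hence $\mathbb E\sum_tp_t\le1$, and

$$\mathbb E\,\frac1T\sum_t|\mathbf a_i^T\mathbf r_t|\le\tau+\frac{4m\rho}{3T}\le\frac73\tau.$$

Now average (14) over $t$ and use $\|\mathbf r'\|\le\|\mathbf r_t\|$. ∎

*Theorem 2: (Work Bound for Recovery.)* Let $K=10^5s/\alpha$ and assume $\mathrm L(s+4K,\alpha)$. For every signal (1), Algorithm 3 reads an expected $O((m+n)s/\alpha)$ entries and uses an expected

$$O(ms/\alpha+ns^2/\alpha^2)$$

operations. With probability at least $0.9$, it returns $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x\|=O(\|\mathbf e\|/\sqrt\alpha)$. All implied constants are absolute, and $\|\mathbf e\|$ need not be known. If $\mathbf e=\mathbf 0$, repeating the algorithm until $\mathbf r=\mathbf 0$ returns $\mathbf x$ exactly, within the same expected bounds.

*Proof:* The budget and Proposition 2 give $|\mathcal C|\le4K$ and an expected test cost of $O((m+n)K)$. An admitted atom is not orthogonal to $\mathbf r$, so it is independent of the earlier ones. Updating a QR factorization and the alias table costs $O(nK)$ per admission. This proves the cost bounds.

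Let $\epsilon=\|\mathbf e\|$. At any time, the current least-squares solution $\tilde{\mathbf x}$ satisfies

$$\sqrt\alpha\,\|\tilde{\mathbf x}-\mathbf x\|\le\|\mathbf r-\mathbf e\|\le\|\mathbf r\|+\epsilon. \tag{15}$$

It therefore suffices to show that $\|\mathbf r\|$ falls to $O(\epsilon)$ with probability at least $0.9$.

Let $\rho_j$, $\tau_j$ and $\mathbf u_j$ be the values of $\|\mathbf r\|$, $\tau$ and $\mathbf u$ at the $j$-th visit to the head of the loop, counting from zero. Put $\tau_*=\epsilon\sqrt{\alpha/s}$. Call $j$ *live* if this visit occurs, $\rho_j>0$ and $\tau_j\ge\tau_*$. The live indices form an initial segment. For live $j$ define

$$X_j=\frac{\rho_j^2}{\tau_j^2},\qquad g_j=\frac{\epsilon^2}{\tau_j^2},\qquad h_j=\frac1{\tau_j}\sum_{i:\ |x_i|\le80\tau_j/\alpha}|x_i|.$$

Put $Y_j=\rho_{j+1}^2/\tau_j^2$ if $j$ is live and its cycle is executed. In all other cases set these quantities to zero. Since $\tau_{j+1}\le\tau_j/2$, every run satisfies

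$$\sum_jg_j\le\frac{4s}{3\alpha},\qquad \sum_jh_j\le\frac{160s}\alpha. \tag{16}$$

By (15), $\|\mathbf u_j\|^2\le2(\rho_j^2+\epsilon^2)/\alpha$. Splitting the entries of $\mathbf u_j$ at the magnitude $80\tau_j/\alpha$ gives, for live $j$,

$$\frac{\|\mathbf u_j\|_1}{\tau_j}\le h_j+\frac{\alpha\|\mathbf u_j\|^2}{80\tau_j^2}\le h_j+\frac{X_j+g_j}{40}. \tag{17}$$

Together with (13), this yields

$$\mathbb E\,Y_j\le\mathbb E\big[\tfrac18X_j+\tfrac98g_j+5h_j\big]. \tag{18}$$

A live index has either $\tau_j=\tau_{j-1}/2$ or $\tau_j=\rho_j$. In the first case $X_j=4Y_{j-1}$. In the second case, which includes $j=0$, all likelihoods are at most $\tau_j$. Then (14) and (17) give $X_j\le g_j+2h_j+(X_j+g_j)/20$. In both cases, with $Y_{-1}=0$,

$$X_j\le4Y_{j-1}+3(g_j+h_j). \tag{19}$$

For live indices, $X_j\ge1$, $X_0=1$ and $X_{j+1}\le4X_j$. There are thus at most $K+1$ live indices, and all the expectations are finite. Summing (18) and (19), and using (16), gives

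$$\mathbb E\sum_jX_j\le\tfrac12\,\mathbb E\sum_jX_j+3690\,s/\alpha.$$

Hence $\mathbb E\sum_jX_j\le7380s/\alpha$, and (18) gives $\mathbb E\sum_jY_j\le1724s/\alpha$. By Markov's inequality, $\sum_j(X_j+Y_j)\le K$ with probability at least $0.9$.

On this event the budget stops no live cycle, so the algorithm reaches a first index $j$ that is not live. Either $\rho_j\le\tau_*\le\epsilon$, or $\tau_{j-1}<2\tau_*$. In the latter case

$$\rho_j^2=Y_{j-1}\tau_{j-1}^2\le4K\tau_*^2=4\cdot10^5\epsilon^2.$$

The residual norm never increases, so (15) proves the error bound. If $\mathbf e=\mathbf 0$, (15) also shows that $\mathbf r=\mathbf 0$ certifies $\hat{\mathbf x}=\mathbf x$. The expected number of runs is then at most $10/9$. ∎

*Remark 2:* Keeping the smallest residual among $\lceil\log_{10}(1/\delta)\rceil$ runs reduces the failure probability to $\delta$. The theorem also covers strongly coherent dictionaries. For example, append a row of ones to $A$ and divide by $\sqrt2$. The bound $\mathrm L(k,\alpha/2)$ still holds, while the upper restricted eigenvalue becomes at least $k/2$ for $k\le m$.

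## IV. Lower Bounds

We now count only the entries read, and allow arbitrary computation. Let $\mathcal A_k$ be the class of $n\times m$ matrices with columns of norm at most one that satisfy $\mathrm L(k,1/2)$ and $\mathrm U(k,2)$. Below, $c$ is a sufficiently large absolute constant. For randomized algorithms it suffices, by averaging, to bound the success probability of a deterministic algorithm on a random input.

### A. Sparse recovery

*Theorem 3: (Optimality for Recovery.)* Let $k\ge s$, $m\ge100s$ and $n\ge ck^2\log m$. Consider a randomized algorithm that reads at most $ms/1000$ entries. There are $A\in\mathcal A_k$ and an $s$-sparse $\mathbf x\in\{0,1\}^m$ such that, given $\mathbf y=A\mathbf x$, the algorithm finds $\operatorname{supp}(\mathbf x)$ with probability less than $0.1$.

*Proof:* Put $p=1/(10k)$ and $n'=n-s$. Let $B$ be an $n'\times m$ matrix with independent entries, equal to $(1.1pn')^{-1/2}$ with probability $p$ and to zero otherwise. Place $s$ zero rows above $B$. Choose distinct random indices $i_1,\dots,i_s$, and replace column $i_j$ by the $j$-th standard basis vector. Call the result $A$. Let $\mathbf x$ be the indicator of these indices, so that $\mathbf y$ is a fixed vector.

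By Chernoff's bound, with probability at least $0.99$ every column of $B$ has between $0.9pn'$ and $1.1pn'$ nonzeros, and any two columns share at most $2p^2n'$ of them. Then the squared column norms of $A$ lie in $[9/11,1]$, and distinct columns have inner products in $[0,1/(5k)]$. Gershgorin's theorem gives $A\in\mathcal A_k$.

We may assume that the algorithm outputs at most $s$ indices. Choose $J\in\{1,\dots,s\}$ uniformly and independently. Abort the run if it tries to read more than $m/50$ entries of row $J$. On $A$ this happens with probability at most $0.05$.

Let $A'$ be $A$ with the replacement of column $i_J$ undone. Run the algorithm on $(A',\mathbf y)$, with the same read limit and abort rule. Mark a column if the run reads its entry in row $J$, reads a nonzero entry of $B$ in it, or outputs it. Each newly read entry of $B$ is nonzero with probability $p$. The expected number of marked columns is therefore at most

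$$m/50+pms/1000+s\le0.0301\,m.$$

Given $J$, $B$ and the other indices, this run is fixed, and $i_J$ is uniform over at least $0.99m$ columns. Thus $i_J$ is marked with probability at most $0.031$. If it is unmarked, the runs on $A$ and $A'$ coincide and do not output $i_J$. Conditioned on $A\in\mathcal A_k$, the success probability is at most $0.081/0.99<0.1$. ∎

### B. The penalized problem

In noiseless recovery, a missed atom becomes easier to detect as the residual shrinks. In (2) the residual does not tend to zero, and the factor $\log s$ in Theorem 1(ii) is necessary. The same phenomenon is known in sequential testing [19].

*Theorem 4: (Optimality for the Penalized Problem.)* Let $k\ge s\ge1000$, $m\ge4s$, $N\ge1400k$ and $n\ge ckN\log m$. Consider the instances of (2) that have $A\in\mathcal A_k$, satisfy (6), and have $\|\mathbf r^*\|^2\le N\mu^2$. Suppose that on each of them an algorithm outputs, with probability at least $0.1$, at most $m/4$ atoms that include $\operatorname{supp}(\mathbf x^*)$. Then it reads more than $mN\ln s/250$ entries in the worst case. If it is deterministic, it reads more than $mn/8$ entries in the worst case.

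*Proof:* Let $A$ consist of an upper block $B$ with $\lfloor n/2\rfloor$ rows and a lower block $D$ with $n'=\lceil n/2\rceil$ rows. Fix $B$ with squared column norms $2/3$ and inner products of magnitude at most $1/(100k)$. A scaled random sign matrix has these properties with positive probability.

Put $p=14/N$ and $b=(3.3pn')^{-1/2}$. Include each index in $S$ independently with probability $s/(2m)$. Columns of $D$ outside $S$ are zero. Columns in $S$ have independent entries, equal to $b$ with probability $p$ and to zero otherwise. Let $\mu=1$. Let $\mathbf y$ be zero on the upper block and equal to $2/(bpn')$ on the lower block. Then $\|\mathbf r^*\|^2\le\|\mathbf y\|^2=13.2/p\le N$.

Call the instance *good* if the following hold:

- $|S|\le s$.
- Each column of $D_S$ has between $0.9pn'$ and $1.1pn'$ nonzeros.
- Any two columns of $D_S$ share at most $pn'/(50k)$ nonzeros.

Since $p\le1/(100k)$, Chernoff's bound shows that the instance is good with probability at least $0.98$.

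On a good instance, $A^TA$ has diagonal entries in $[2/3,1]$ and off-diagonal entries of magnitude at most $1/(50k)$. Thus $A\in\mathcal A_k$. Also, $\mathbf a_i^T\mathbf y\in[1.8,2.2]$ on $S$, and $\mathbf a_i^T\mathbf y=0$ elsewhere. By diagonal dominance, the solution of

$$A_S^TA_S\mathbf x_S=A_S^T\mathbf y-\mathbf 1$$

has all its entries in $(0,2]$. Its residual has likelihood at most $0.04$ outside $S$. It is therefore the minimizer, its support is exactly $S$, and (6) holds.

Suppose that at most $mN\ln s/250$ entries are read, and put $q=\ln s/(4p)$. Call a column *quiet* if it is not output, at most $q$ of its entries in $D$ are read, and all of these are zero. At most $m/4$ columns are output, and at most $m/4$ are read more than $q$ times. If more than $s$ columns show a nonzero in $D$, the instance is not good. Otherwise at least $m/4$ columns are quiet.

Conditioned on the answers received, the columns remain independent. A quiet column belongs to $S$ with probability at least

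$$\frac s{2m}(1-p)^q\ge\frac s{2m}e^{-2pq}=\frac{\sqrt s}{2m}.$$

Thus the probability that the instance is good and the output contains $S$ is at most $e^{-\sqrt s/8}<0.02$. This proves the first claim.

Finally, run a deterministic algorithm on $D=0$, and suppose that it reads at most $mn/8$ entries. Some column outside its output has more than $n'/2$ unread entries in $D$. Setting $\lceil pn'\rceil$ of them to $b$ gives a good instance with the same output, which now misses the support. ∎

### C. Discussion

Take $k$ to be the multiple of $s$ required in Section III for $\alpha=1/2$ and $\beta=2$, and let $m\ge n$. In the ranges of Theorems 3 and 4, the number of entries needed is then $\Theta(ms)$ for recovery and $\Theta(mN\log s)$ for the exact reduction of (2). When $m\ge ns$, the operation count for recovery is also $\Theta(ms)$. By truncation and Markov's inequality, the lower bounds extend, up to constants, to the expected number of reads of algorithms that succeed with probability $0.9$.

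Theorem 4 also shows that randomization is essential in its range. A deterministic selection rule, such as that of [1], cannot reduce (2) in $o(1)$ work units.

## V. Conclusions and Future Research

Under restricted eigenvalue bounds, the support can be located without reading most of an explicit dictionary. Sparse recovery costs $O(m)$ operations per nonzero coefficient, plus one least-squares factorization of $O(s)$ columns. For the penalized problem, the leading cost is governed by the ratio of the optimal residual to $\mu$.

These are guarantees for Algorithms 2 and 3, and not for the original V-cycle of [1]. Our constants are large, we report no experiments, and the bounds deteriorate as $\alpha\to0$. It remains open whether the lower bounds hold for $n$ as small as $s\log(m/s)$. It is also open whether the exact reduction of (2) can dispense with the upper eigenvalue bound, as recovery does.
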